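# A Short Regret Proof for Contextual Combinatorial Conservative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm has to learn while its cumulative reward stays above a fixed fraction of a baseline. Zhang, Li, Liu and Zhang introduced the contextual combinatorial version of this problem. Their main theorem bounds the regret of the algorithm CCConUCB by $\tilde O(d^2+d\sqrt T)$, for dimension $d$ and horizon $T$. We give a short, self-contained proof of this theorem, including its logarithmic factor and its high-dimensional case. A single sum of squares controls both the regret of the optimistic rounds and the number of conservative rounds. An example shows that the resulting bound on that number has the right order for the algorithm.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses an action and sees only the outcome of that choice. In the combinatorial version an action is a set of at most $K$ arms. In the contextual version each arm carries a feature vector in $\mathbb R^d$ that determines its mean weight. Optimistic algorithms have small regret in these models, but may earn very little at first. A conservative algorithm therefore tests each optimistic action against a budget, and plays a baseline if the test fails.

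Zhang et al. [12] combined these three features in CCConUCB. Put $\ell=\max\{1,\log(TK/d)\}$. Their main result, Theorem 1, says that with high probability the regret satisfies

$$R(T)=O\big(d(d+\sqrt T)\,\ell+d/K\big),\qquad\text{and}\qquad R(T)=O\big(d\sqrt T+d^{3/2}/\sqrt K\big)\ \text{ if } TK\le d. \tag{1}$$

Their argument uses six lemmas, three separate estimates for sums of confidence widths, and a maximization by calculus.

This paper contributes the following. (i) We prove (1) for the same algorithm, using the standard confidence bound and one further lemma. Each optimistic round $s$ receives a number $\rho_s$, with $\sum_s\rho_s^2=O(d^2\ell^2)$. The round has regret at most $\rho_s$ and uses at most a constant times $\rho_s^2$ of the budget. Both parts of (1) follow by summing. (ii) The proof avoids two unjustified steps in [12], identified in Section 6. (iii) Appendices B–D, which the proof does not use, delimit the result. In particular, one of the two explicit-constant inequalities in Appendix F of [12] is false, and our Theorem 1 supplies a valid replacement.

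## 2 Related Work

Dani et al. [2] analyzed linear bandits through the sum of squared regrets, and derived both worst-case and gap-dependent bounds from it. We borrow this idea, with the slack in the revenue constraint playing the role of the gap. The confidence bound and the truncated elliptical potential argument are taken from Abbasi-Yadkori et al. [1]. Qin et al. [7] carried the potential argument over to sets of arms, and Oetomo et al. [6] corrected its determinant step to the inequality used here. Takemura et al. [8] improved the dependence on $K$ by treating wide confidence intervals separately.

Conservative bandits were introduced by Wu et al. [10] and extended to linear rewards by Kazerouni et al. [5]. As in [5], we inspect the last conservative round and compare later confidence widths with those at the time of play. That paper then bounds the budget deficit by a function of the number of optimistic rounds, and maximizes the function in an auxiliary lemma. Wang et al. [9] follow this plan for a cascading extension of [12], and Du et al. [4] for a sample-path constraint. Yang et al. [11] give a general reduction in which the maximization is quadratic, once a bound for the underlying learner has been supplied.

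Closest to our proof is the analysis of conservative dueling bandits by Deb et al. [3]. There too, one truncated width per round bounds both regret and budget use. Their algorithm builds that width into its test, and the conservative rounds are counted by solving an implicit inequality. Here the budget is charged to the squared widths term by term, so there is no function to maximize and no implicit inequality to solve.

## 3 Problem Formulation

We use the model of [12]. There is a finite set $E$ of arms and a baseline set $A_0$ of at most $K$ further arms. The feasible actions are $\Theta^K=\{A_0\}\cup\{A\subseteq E:|A|\le K\}$. In round $t$, arm $e$ has an observed feature $x_{t,e}\in\mathbb R^d$ and a weight

$$w_{t,e}=w^*_{t,e}+\epsilon_{t,e},\qquad w^*_{t,e}=\theta_*^\top x_{t,e},$$

where $\|\theta_*\|_2\le S$ and $\|x_{t,e}\|_2^2\le L$.

The noise is conditionally 1-sub-Gaussian. That is, if $\mathcal F_t$ contains the past, the current features and the chosen action $A_t$, then for all $\mathcal F_t$-measurable $\gamma_e$,

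$$\mathbb E\Big[\exp\Big(\sum_{e\in A_t}\gamma_e\epsilon_{t,e}\Big)\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\frac12\sum_{e\in A_t}\gamma_e^2\Big). \tag{2}$$

In [12] the condition is written for one arm at a time, but it is used jointly when [1] is invoked. The one-arm condition alone does not imply (1); see Appendix C.

The reward of $A$ at weights $w$ is $f(A,w)=\tilde f(w|_A)$, where $\tilde f$ has two properties.

- **Monotonicity.** It is nondecreasing in each coordinate.
- **Lipschitz continuity.** It is $P$-Lipschitz in the Euclidean norm.

Together they give

$$v\le v'+h\ \text{ on }A\quad\Longrightarrow\quad f(A,v)\le f(A,v')+P\,\|h|_A\|_2. \tag{3}$$

As in [12], the expected rewards $f(A,w_t^*)$ are nonnegative, and the baseline has known expected reward $f(A_0,w^*_t)=\mu_0>0$. The optimum $\mu_t^*=\max_{A\in\Theta^K}f(A,w_t^*)$ satisfies $\Delta_{\min}\le\mu^*_t-\mu_0\le\Delta_{\max}$. For the given $\alpha\in(0,1)$, the slack

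$$g=\alpha\mu_0+\Delta_{\min}$$

is positive. We also fix $b\ge0$ with $f(A,0)\ge-b$ for every $A$. The analysis in [12] tacitly takes $b=0$ when it drops a term in the proof of its Lemma 6. We allow any $b$.

The *revenue constraint* is $\sum_{s\le t}f(A_s,w_s^*)\ge(1-\alpha)t\mu_0$ for all $t$. The regret is

$$R(T)=\sum_{t\le T}\big[\mu_t^*-f(A_t,w^*_t)\big].$$

Constants in $O(\cdot)$ may depend on $\alpha,\mu_0,\Delta_{\min},\Delta_{\max},P,b,S$ and on the parameters $\lambda,\delta$ below. They do not depend on $d$, $K$ or $T$.

## 4 Algorithm

CCConUCB [12, Algorithm 1] divides the first $t$ rounds into optimistic rounds $N_t$ and conservative rounds $D_t$. Given $\lambda>0$ and $\delta\in(0,1)$, it maintains

$$V_t=\lambda I+\sum_{s\in N_t}\sum_{e\in A_s}x_{s,e}x_{s,e}^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\in N_t}\sum_{e\in A_s}w_{s,e}x_{s,e},\qquad H_t=\sqrt\lambda S+\sqrt{\log\frac{\det V_t}{\lambda^d\delta^2}}.$$

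Write $\|x\|_M^2=x^\top Mx$. In round $t$, the confidence bounds for the weights of round $s\le t$ are

$$U_{t,s,e}=\hat\theta_{t-1}^\top x_{s,e}+H_{t-1}\|x_{s,e}\|_{V_{t-1}^{-1}},\qquad L_{t,s,e}=\max\big\{0,\ \hat\theta_{t-1}^\top x_{s,e}-H_{t-1}\|x_{s,e}\|_{V_{t-1}^{-1}}\big\}.$$

For the baseline, both $f(A_0,U_{t,t})$ and $f(A_0,L_{t,t})$ are set to the exact value $\mu_0$.

**Algorithm 1 (CCConUCB).** In each round $t$:

1. Choose $B_t\in\arg\max_{A\in\Theta^K}f(A,U_{t,t})$.
2. Compute $\psi_t=\sum_{s\in N_{t-1}}f(A_s,L_{t,s})+f(B_t,L_{t,t})+|D_{t-1}|\,\mu_0$.
3. If $\psi_t\ge(1-\alpha)t\mu_0$, the round is optimistic: play $A_t=B_t$ and observe its weights. Otherwise it is conservative: play $A_t=A_0$.

## 5 Regret Analysis

The only probabilistic step is the confidence bound of [1]. Appendix A recalls its proof.

**Lemma 1.** *With probability at least $1-\delta$, we have $|(\hat\theta_t-\theta_*)^\top x|\le H_t\|x\|_{V_t^{-1}}$ for all $t\ge0$ and $x\in\mathbb R^d$.*

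From now on we work on this event and fix $T$. Since $\operatorname{tr}V_t\le\lambda d+tKL$, the AM–GM inequality for the eigenvalues gives

$$\log\frac{\det V_t}{\lambda^d}\le\Lambda_t:=d\log\Big(1+\frac{tKL}{\lambda d}\Big). \tag{4}$$

So $H_0,\dots,H_{T-1}$ are at most $C:=\sqrt\lambda S+\sqrt{2\log(1/\delta)+\Lambda_{T-1}}$. Put

$$\Gamma=\mu_0+\Delta_{\max}+b,\qquad Q=2\max\{\Gamma,2PC\}^2\,\Lambda_T.$$

**Lemma 2.** *There are numbers $\rho_s\ge0$, for $s\in N_T$, such that $\sum_{s\in N_T}\rho_s^2\le Q$ and*

$$f(A_s,w^*_s)\ge\mu^*_s-\rho_s,\qquad f(A_s,L_{t,s})\ge\mu_s^*-2\rho_s\quad(s<t\le T). \tag{5}$$

*Proof.* Define

$$u_e=\|x_{s,e}\|_{V_{s-1}^{-1}},\qquad \sigma_s^2=\sum_{e\in A_s}u_e^2,\qquad \rho_s=\min\{\Gamma,\,2PC\sigma_s\}.$$

Since $V_{t-1}\succeq V_{s-1}$, Lemma 1 gives the coordinatewise bounds $w_s^*\le U_{s,s}\le w^*_s+2Cu$ and $w_s^*\le L_{t,s}+2Cu$. By the choice of $A_s$ and (3),

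$$\mu_s^*\le f(A_s,U_{s,s})\le f(A_s,w_s^*)+2PC\sigma_s\le f(A_s,L_{t,s})+4PC\sigma_s .$$

Using the exact value for $A_0$ preserves each of these inequalities. Also, both rewards in (5) are at least $-b\ge\mu^*_s-\Gamma$, because expected rewards are nonnegative and $L_{t,s}\ge0$. This proves (5).

The matrix $G=V_{s-1}^{-1/2}(V_s-V_{s-1})V_{s-1}^{-1/2}$ is positive semidefinite with trace $\sigma_s^2$. Hence $\det V_s/\det V_{s-1}=\det(I+G)\ge1+\sigma_s^2$. As $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$,

$$\rho_s^2\le\max\{\Gamma,2PC\}^2\min\{1,\sigma_s^2\}\le2\max\{\Gamma,2PC\}^2\log\frac{\det V_s}{\det V_{s-1}}.$$

The matrix $V_s$ changes only in optimistic rounds, so the sum over $N_T$ telescopes. By (4) it is at most $Q$. ∎

**Theorem 1.** *With probability at least $1-\delta$, for every $T\ge1$,*

$$|D_T|\le\frac{\mu_0+b+Q/g}{\alpha\mu_0},\qquad R(T)\le\sqrt{TQ}+\Delta_{\max}|D_T|. \tag{6}$$

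*If $\lambda\ge L$, then $R(T)=O(d\sqrt T\,\ell)$. In particular, both bounds in (1) hold.*

*Proof.* If $D_T$ is nonempty, let $\tau$ be its last round. Then $\tau=|N_{\tau-1}|+|D_T|$ and $|D_{\tau-1}|=|D_T|-1$. The failed test $\psi_\tau<(1-\alpha)\tau\mu_0$, together with $f(B_\tau,L_{\tau,\tau})\ge-b$, gives

$$\alpha\mu_0|D_T|<\mu_0+b+\sum_{s\in N_{\tau-1}}\big[(1-\alpha)\mu_0-f(A_s,L_{\tau,s})\big].$$

We have $(1-\alpha)\mu_0\le\mu_s^*-g$. By (5), each summand is therefore at most

$$2\rho_s-g\le\rho_s^2/g,$$

where the last step is $(\rho_s-g)^2\ge0$. Summing proves the first bound in (6).

An optimistic round has regret at most $\rho_s$, and $\sum_s\rho_s\le\sqrt{TQ}$ by Cauchy–Schwarz. A conservative round has regret at most $\Delta_{\max}$. This proves the second bound.

If $\lambda\ge L$, then $\Lambda_T\le2d\ell$, so $Q$ and $|D_T|$ are $O(d^2\ell^2)$. Since $|D_T|\le T$, we also have $|D_T|\le\sqrt{T|D_T|}$. Thus both terms in the regret bound are $O(d\sqrt T\,\ell)$. Finally, $\ell=1$ when $TK\le d$. ∎

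The revenue constraint holds on the same event when the mean weights are nonnegative, as the clipping of $L_{t,s,e}$ at zero presupposes. Indeed, then $L_{t,s}\le w_s^*$. After an optimistic round $t$, the cumulative expected reward is at least $\psi_t\ge(1-\alpha)t\mu_0$. A conservative round adds $\mu_0$ and so preserves the constraint.

## 6 Discussion and Conclusion

CCConUCB re-evaluates all its past actions in every round, and [12] estimates the re-evaluated widths in its Lemmas 4 and 5. Neither estimate is needed: $\rho_s$ is determined by the width at the time of play, and (5) covers every later evaluation. The high-dimensional case needs no separate argument either.

The proof also avoids two gaps in [12]. Its Lemma 3 applies $y\le2\log(1+y)$ to $y=\sigma_s^2$, which can be as large as $K$. The truncation at $\Gamma$ deals with this. Its Lemma 6 uses $f(A_s,U_{t,s})\ge\mu_0+\Delta_{\min}$ for $t>s$, whereas optimism gives this only for $t=s$. We use only $t=s$.

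The same charging shows that conservative rounds eventually stop, a property known for related algorithms [5, 9]. For any conservative round $\tau$, take $T=\tau$ and use $2\rho_s-g\le2\rho_s^2/g-g/2$ in the proof. This gives $\min\{\alpha\mu_0,g/2\}\,\tau\le\mu_0+b+2Q/g$. The right side grows like $\log^2\tau$, so $\tau$ is bounded independently of the horizon.

## Appendix A: Proof of Lemma 1

This is the mixture argument of [1]. Let $Z_t=\sum_{s\in N_t}\sum_{e\in A_s}\epsilon_{s,e}x_{s,e}$. By (2), for each $\xi\in\mathbb R^d$, the process $\exp\big(\xi^\top Z_t-\frac12\xi^\top(V_t-\lambda I)\xi\big)$ is a nonnegative supermartingale starting at 1. So is its average over $\xi\sim\mathcal N(0,\lambda^{-1}I)$, which equals

$$\big(\lambda^d/\det V_t\big)^{1/2}\exp\big(\tfrac12\|Z_t\|^2_{V_t^{-1}}\big).$$

By Ville's inequality, such a process stays below $1/\delta$ forever with probability at least $1-\delta$. On that event, $\|Z_t\|_{V_t^{-1}}\le H_t-\sqrt\lambda S$ for all $t$. Now $\hat\theta_t-\theta_*=V_t^{-1}(Z_t-\lambda\theta_*)$ and $\|\lambda\theta_*\|_{V_t^{-1}}\le\sqrt\lambda S$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

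## Appendix B: Explicit Constants

Let $C'$ be $C$ with $\Lambda_T$ in place of $\Lambda_{T-1}$, and put $W=2PC'\sqrt{2T\Lambda_T}$. For $\lambda\ge L$, Appendix F of [12] asserts

$$R(T)<W+\Big[\frac1\alpha+\frac{g\lambda d}{\alpha\mu_0KL}+\frac{4P^2C^2d}{3\alpha\mu_0g}\Big]\Delta_{\max}, \tag{7}$$

$$R(T)<W+\Big[\frac1\alpha+\frac{2PCd}{\alpha\mu_0}\sqrt{\frac{L}{K(\lambda+L)}}\Big]\Delta_{\max}\qquad\text{if }TK\le d. \tag{8}$$

**Inequality (8) follows from our proof when $b=0$.** Since $A_0$ is feasible, we may take $\Delta_{\min}=0$. Every $\rho_s$ is at most $\bar\rho=2PC\sqrt{KL/\lambda}$. As $TKL/(\lambda d)\le1$, we have $TKL/\lambda\le2\Lambda_T$, so the optimistic rounds cost at most $T\bar\rho<W$.

The proof of Theorem 1 bounds $|D_T|-1/\alpha$ by $|N_T|\bar\rho^2/(\alpha\mu_0)^2$. It is also at most $|D_T|$. The geometric mean of these two bounds is at most $T\bar\rho/(2\alpha\mu_0)$. Now $T\le d/K$ and $L\le\lambda$ give (8).

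**Inequality (7) is false, and the count in (6) is sharp.** In this and the later examples, $v_1,\dots,v_d$ is the standard basis, $\delta$ is fixed, and the empty action has reward 0. In this example the implied constants depend only on $\delta$.

Take $d\ge2$, $\alpha\le1/8$, $K=\lambda=L=S=P=1$, no noise, $\theta_*=v_d$ and $\tilde f(w)=1-2\alpha+w$. The baseline has feature $2\alpha v_d$, so $\mu_0=1$. Put $a=16\alpha^2$ and $z_k=\sqrt{1+ak}$.

There is one other arm. In odd rounds its feature is $v_d$. In round $2k$, choose $i<d$ minimizing $(V_{2k-1})_{ii}$, and let the feature $x$ be a multiple of $v_i$ with

$$\|x\|^2_{V_{2k-1}^{-1}}=e^{z_k-z_{k-1}}-1 .$$

Thus $\Delta_{\min}=0$ and $\Delta_{\max}=1-2\alpha$. The run is deterministic, so the features can be fixed in advance.

We claim that odd rounds are conservative and that the arm is played in even rounds. While this holds, $V_t$ is diagonal, $\hat\theta_t=0$ and $\log\det V_{2k}=z_k-1$. The arm is proposed whenever $H_{t-1}^2\|x\|^2_{V_{t-1}^{-1}}>4\alpha^2$. This product is at least 1 in odd rounds, and at least $z_{k-1}(z_k-z_{k-1})\ge a/3$ in round $2k$. So the arm is always proposed. All lower confidence bounds on its weights are zero, and hence

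$$\psi_t-(1-\alpha)t=\alpha\big(|D_{t-1}|-|N_{t-1}|-1\big).$$

This is $-\alpha$ in odd rounds and $0$ in even rounds, which proves the claim by induction.

It remains to check the feature norms. With $z=z_{k-1}$, we have $e^{z_k-z}-1\le2(z_k-z)\le a/z$, so

$$\|x\|_2^2\le(a/z)\,e^{(z-1)/(d-1)}.$$

The right side is log-convex in $z$, and is at most 1 both at $z=1$ and at $z=1+(d-1)\log(d/a)$. The features are therefore admissible for

$$k\le m:=\big\lfloor(d-1)^2\log^2(d/a)/a\big\rfloor .$$

Each pair of rounds has regret 1. At $T=2m$ we have $\ell=\Theta(\log(d/\alpha))$ and

$$R(T)=|D_T|=m=\Theta(d^2\ell^2/\alpha^2),$$

which matches the first bound in (6). The right side of (7) is $O(\alpha m+m/\ell)$, which is less than $m$ for small $\alpha$. Letting $d\to\infty$ with $\alpha$ fixed also shows that the coefficient of $d\sqrt T\,\ell$ in (1) must be at least of order $1/\alpha$.

## Appendix C: The Noise Condition and the Constant $b$

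In both examples, $d=2$, $\alpha=1/2$, $\lambda=L=P=1$, $S=2$ and $\theta_*=(1,1/2)$. The set $E$ consists of $K$ arms with feature $v_1$, where $K$ is large.

**A one-arm noise condition is not enough.** Let $\tilde f(w)=\sum_ew_e/K$, and let $A_0$ consist of $K$ arms with feature $v_2$. In each round, all arms share one fair random sign as their noise. The algorithm first plays $E$ in round 2, and with probability $1/2$ it sees only zeros. In that case the upper bounds on the arms of $E$ remain $O(\sqrt{\log K/K})<1/2$ through round $K$, and only the baseline is played. Thus $R(K)=(K-1)/2$, whereas (1) would give $O(\sqrt K\log K)$. This is a contradiction for $\delta<1/2$.

**Some dependence on $b$ is necessary.** Remove the noise and let $A_0$ be a single arm. Put $\tilde f(w)=1+\sum_e(w_e-1)/\sqrt K$ on vectors of length $K$, and $\tilde f=1/2$ on shorter nonempty vectors. Until the first optimistic round, $B_t=E$ and $\psi_t=1-\sqrt K+(t-1)/2$. This is below $t/4$ for $t\le\sqrt K$. Hence $R(T)=T/2$ at $T=\lfloor\sqrt K\rfloor$, and (1) cannot hold with a constant independent of $b$.

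## Appendix D: Unknown Conservative Reward

Zhang et al. also propose a variant for unknown $\mu_0$. It replaces $\mu_0$ by the upper confidence bound $\hat\mu_t=f(A_0,U_{t,t})$, now computed from the features, both when choosing $B_t$ and in the test. Their Theorem 2 asserts regret $O((d\sqrt T+d^2)\ell)$ for it when $K=1$. That statement is false, so our proof cannot extend to it.

Take $\alpha=1/2$, $K=\lambda=L=S=1$, no noise, $\theta_*=v_1$ and $\tilde f(w)=1+w$. For a large even $n$, put

$$h=1+\sqrt{\log((n+1)/\delta^2)},\qquad J=\lceil49h^2/\log2\rceil,\qquad d=J+3=O(\log n).$$

The baseline has feature $v_2/h$, so $\hat\mu_t=1+H_{t-1}/h$ as long as it is unobserved. There are two other arms. The first always has feature $v_1$. The second has feature $v_1$ through round $n$, and afterwards the first unobserved vector among $v_3,v_4,\dots$.

For $t\le n$ we have $\hat\mu_t<2$. An arm with feature $v_1$ has optimistic reward at least 2 and pessimistic reward at least 1, so it is proposed and accepted.

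For $t>n$, the second arm has optimistic reward $1+H_{t-1}$. This exceeds both $\hat\mu_t$ and the first arm's optimistic reward, which is at most $2+H_{t-1}/\sqrt{n+1}$. So the second arm is proposed, and the round has regret 1 whatever the outcome of the test.

Once $J$ new directions have been observed, $H_{t-1}\ge\sqrt{J\log2}\ge7h$ and $\hat\mu_t\ge8$. Every pessimistic reward is at most $2\le\hat\mu_t/4$. Passing the test then requires $|D_{t-1}|\ge(|N_{t-1}|+1)/2>n/2$, which is impossible for $t\le3n/2$. Hence $d$ dimensions suffice up to that round, and $R(3n/2)=n/2$. The asserted bound is $O(\sqrt n\log^2n)$.
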